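# Infinitesimal Delays in a First-order Temporal Logic for Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Schwind's action logic $\mathcal Dal$, an effect may follow its cause after an infinitesimal delay. We ask for which times and durations of the actions a conclusion holds for all sufficiently small values of this delay. We consider deterministic causal theories with one such delay and any number of unknown real parameters, and queries without the operator $\Box$. Theories whose laws also read fluents across ordinary durations must have a bounded horizon. We show that the required conditions on the parameters can be computed, and that they consist of linear constraints and generalized divisibility constraints. It is decidable whether a conclusion holds for all parameter values, and whether it is independent of the delay. Whether it holds for some parameter values, which is a planning problem, is decidable on the rational time axis and undecidable on the real one. Planning becomes decidable on both if isolated values of the delay are ignored.

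## 1 Introduction

Action theories often need an effect to come just after its cause. A stone hits a bottle only if the bottle is intact, and the hit breaks the bottle, so the two events cannot share an instant. Schwind [18] formalizes this story in $\mathcal Dal$, a modal logic whose action terms carry a time and a duration. She separates the hit from the break by an infinitesimal delay, and her analysis ends in three cases, according to which stone arrives first. She proposes to plan by inferring such temporal constraints from a specification.

A real time axis has no infinitesimals. We therefore call a conclusion *robust* if it holds for all sufficiently small positive values of the delay. This raises three questions.

- Can the delay always be eliminated in favour of a finite case distinction on the times and durations?
- Can we decide whether a conclusion depends on the delay?
- Can we decide whether the actions can be timed so that a goal is robust?

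The difficulty is that laws may feed back. The number of steps between two actions then grows without bound as the delay shrinks, and processes started by different actions drift in and out of phase.

We answer the questions for deterministic causal theories with one infinitesimal delay and for queries without $\Box$. If the laws also read fluents across ordinary durations, these durations must have a known positive lower bound and the horizon must be bounded.

- The delay can be eliminated, but linear constraints are not enough. We also need constraints such as "this duration is an integer multiple of that one" (Theorem 1).
- Independence of the delay is decidable. When it holds for all parameter values, a linear case distinction suffices (Theorem 2).
- Planning is decidable over the rationals and undecidable over every larger $\mathbb Q$-subspace of the reals (Theorem 3).

So the choice between a dense and a continuous axis, which is left free in [18], can decide whether planning is possible by an algorithm. Theorem 4 shows that robustness becomes undecidable if we admit $\Box$, a second infinitesimal delay, or an unbounded horizon. All proofs are in the appendix.

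## 2 The action logic $\mathcal Dal$ with a delay

We use the part of $\mathcal Dal$ in which all objects are instants or durations. Finitely many other objects can be absorbed into the symbols.

**Time axes.** A *time axis* is a $\mathbb Q$-linear subspace $\mathcal T$ of $\mathbb R$ containing $1$. The smallest is $\mathbb Q$ and the largest is $\mathbb R$.

**Terms.** A term is a rational linear combination of variables, the constant $1$, the *delay* $\delta$, and the *parameters* $p_1,\dots,p_k$. The parameters stand for times and durations that are not yet known.

**Action operators.** There are finitely many action symbols. The action term $a(t,d)$ denotes an execution of $a$ that begins at $t$ and has duration $d$. It gives the operator $[a(t,d)]$. As usual, $[A_1;A_2]$ abbreviates $[A_1][A_2]$.

**Action formulas.** The atoms are $s<s'$, $s=s'$, $F_i(s)$ and $\mathit{Occ}_a(s,s')$. Here $F_1,\dots,F_m$ are the *fluents*, and $\mathit{Occ}_a(s,s')$ says that $a$ has been executed with beginning $s$ and end $s'$. Formulas are built with connectives, quantifiers over $\mathcal T$, action operators and $\Box$. A *query* is a formula without free variables and without $\Box$. It may contain parameters.

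### 2.1 Semantical Characterization

A *world* is a finite sequence of action terms $a(t,d)$ with $t,d\in\mathcal T$. Executions may overlap in time.

- The operator $[a(t,d)]$ leads from a world to its extension by $a(t,d)$.
- The operator $\Box$ ranges over all finite extensions of a world, including the world itself.
- $\mathit{Occ}_a(y,z)$ holds in a world if it contains $a(y,z-y)$.

Each world also has a *history*, which interprets every fluent by a subset of $\mathcal T$. The history is supplied by an action theory.

## 3 Temporal Action Theories

We treat persistency by completion, as in [17], instead of the weak frame laws of [18]. A fluent holds exactly when its law says so.

**Definition 1.** A *causal theory* consists of a horizon $N\in\{1,2,\dots,\infty\}$ and, for each fluent, a law
$$F_i(x)\ \leftrightarrow\ 0\le x<N\ \wedge\ \varphi_i(x).$$
The formula $\varphi_i$ is built with connectives and with quantifiers bounded to $[0,x]$ from the following, where $y,z$ are variables:

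1. $y<z$, $\;y=z$, $\;y=z+\delta$ and $\mathit{Occ}_a(y,z)$;
2. $F_j(y)$ for $j<i$, and $F_j(y-\delta)$ for every $j$;
3. *side conditions* $\rho(y)$.

A side condition is a formula without modal operators and with the single free variable $y$. It may use arbitrary terms and quantifiers, but fluents occur in it only in the form $F_j(s)\wedge s\le y-1$. We allow $N=\infty$ only if no side condition contains a fluent.

Side conditions express effects that take an ordinary amount of time. For $p_1\ge1$, examples are "the button was pressed at $y-p_1$" and "the door was shut throughout $[y-p_2,y-p_1]$". The time unit is thus a lower bound for such durations. The durations $d$ of executions $a(t,d)$ are unrestricted.

Fix $p\in\mathcal T^k$ and $\delta\in\mathcal T$ with $0<\delta\le1$. In each world the laws determine a unique history. Indeed, on $[n\delta,(n+1)\delta)$ they define $F_1,F_2,\dots$ in turn from the history before $n\delta$. We obtain a $\mathcal Dal$ structure $\mathcal M_{\delta,p}$, and we write $\mathcal M_{\delta,p}\models\Phi$ if $\Phi$ holds in the empty world.

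**Definition 2.** A query $\Phi$ is *robust at $p$* if, for some $\varepsilon>0$, we have $\mathcal M_{\delta,p}\models\Phi$ for all $\delta\in\mathcal T\cap(0,\varepsilon)$. It is *almost robust at $p$* if, for some $\varepsilon>0$, the set of $\delta\in\mathcal T\cap(0,\varepsilon)$ for which it fails contains no nonempty open interval of $\mathcal T$.

On the real axis, by transfer, robustness is the same as truth for every positive infinitesimal $\delta$ of a nonstandard model of analysis.

### 3.1 Elimination, Verification, Planning

Write $\langle y_1,\dots,y_r\rangle$ for the closure in $\mathbb R$ of $\mathbb Zy_1+\dots+\mathbb Zy_r$. This set is $\{0\}$, or $\gamma\mathbb Z$ for some $\gamma>0$, or $\mathbb R$. For rational affine functions $\ell,\ell_0,\dots,\ell_r$, we call

- $\ell(p)>0$ and $\ell(p)=0$ *linear constraints*, and
- $\ell_0(p)\in\langle \ell_1(p),\dots,\ell_r(p)\rangle$ a *resonance constraint*.

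For integers, a resonance constraint says that the greatest common divisor of $\ell_1(p),\dots,\ell_r(p)$ divides $\ell_0(p)$.

**Theorem 1.** *From a causal theory and a query $\Phi$ one can compute formulas $C(p)$ and $A(p)$ such that, on every time axis:*

1. *$\Phi$ is robust at $p$ if and only if $C(p)$ holds. The formula $C$ is built with $\wedge,\vee$ from linear and resonance constraints.*
2. *$\Phi$ is almost robust at $p$ if and only if $A(p)$ holds. The formula $A$ is built with $\wedge,\vee$ from linear constraints alone.*

Section 4 shows that resonance constraints cannot be avoided in $C$.

**Theorem 2.** *For causal theories and queries, the following problems are decidable, and their answers do not depend on the time axis.*

1. *Is $\Phi$ robust at every $p$?*
2. *Is it true for every $p$ that one of $\Phi$ and $\neg\Phi$ is robust at $p$?*

*If the answer to the second question is yes, then $\Phi$ is robust at $p$ if and only if $A(p)$ holds.*

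The *planning problem* on $\mathcal T$ asks, for a causal theory and a query $\Phi$, whether $\Phi$ is robust at some $p\in\mathcal T^k$. A typical query states linear restrictions on $p$ together with $[a_1(p_1,p_2);a_2(p_3,p_4);\dots]\,\mathit{goal}$.

**Theorem 3.** *The planning problem on $\mathcal T$ is decidable if and only if $\mathcal T=\mathbb Q$. For $\mathcal T\neq\mathbb Q$ it is undecidable already for a fixed theory with one fluent and horizon $1$, and for quantifier-free queries. On $\mathbb R$ it is $\Sigma^0_1$-complete.*

*With "almost robust" in place of "robust", the problem is decidable on every axis, and rational values of $p$ suffice.*

**Remark 1.** If the times may be chosen after $\delta$ is known, they are existentially quantified inside the query, and Theorem 1 with $k=0$ decides the problem. The undecidability arises because one plan must serve all small delays.

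**Theorem 4.** *On the real axis, robustness is undecidable, even without parameters, under each of the following extensions:*

1. *queries may contain $\Box$;*
2. *laws may also use atoms $F_j(y-\sqrt2\,\delta)$;*
3. *$N=\infty$ is allowed together with fluents in side conditions.*

## 4 Example

We begin with the story treated in [18]. Suzanne and Billy throw stones at a bottle, by the actions $\mathit{Throw}_s$ and $\mathit{Throw}_b$. The fluent $BB$ says that the bottle is broken, and $H_s,H_b$ record the hits. With $N=\infty$, and omitting the conjunct $0\le x$, the laws are
$$
\begin{aligned}
BB(x)&\leftrightarrow\exists y\in[0,x]\ \big(H_s(y-\delta)\vee H_b(y-\delta)\big),\\
H_q(x)&\leftrightarrow\neg BB(x)\wedge\exists y\in[0,x]\ \mathit{Occ}_{\mathit{Throw}_q}(y,x)\qquad(q=s,b).
\end{aligned}
$$
For nonnegative times and durations, the four laws of Schwind's example hold in $\mathcal M_{\delta,p}$, with $\delta$ as her $d_1$. For nonnegative parameters, the query
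$$[\mathit{Throw}_s(0,d_s);\mathit{Throw}_b(t_1,d_b)]\,H_b(t_1+d_b)$$
holds exactly when $t_1+d_b<d_s+\delta$. It is therefore robust if $t_1+d_b\le d_s$, and its negation is robust otherwise. This is the situation of Theorem 2(2).

Now put a shutter in front of the bottle. It opens for an instant, and each opening causes the next:
$$\mathit{Tick}(x)\leftrightarrow 0\le x<1\wedge\big(x=0\vee \mathit{Tick}(x-\delta)\big).\tag{1}$$
Within $[0,1)$, $\mathit{Tick}$ holds exactly at the multiples of $\delta$. Let the stones arrive at instants $y,z\in[0,1)$, with $y>0$. We distinguish three goals.

1. *The second stone passes whenever the first does.* This is
$$\mathit{Div}(y,z):=\mathit{Tick}(y)\to\mathit{Tick}(z).$$
Only the delays $\delta=y/n$ matter, and $nz/y$ is an integer for all large $n$ if and only if $z/y$ is an integer. So $\mathit{Div}(y,z)$ is robust if and only if $z\in\mathbb Ny$. In the same way, for arguments in $[0,1)$, the query $\bigwedge_{i=1}^r\mathit{Tick}(y_i)\to\mathit{Tick}(y_0)$ is robust if and only if $y_0\in\langle y_1,\dots,y_r\rangle$.

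2. *The stones do not both pass.* For $z>0$, the query $\neg(\mathit{Tick}(y)\wedge\mathit{Tick}(z))$ is robust if and only if $z/y$ is irrational. This goal has a plan on $\mathbb R$ and none on $\mathbb Q$.

3. *The stones avoid a given pair of positions.* Let the shutter instead cycle through three positions, each lasting $\delta$, so that $P_i(x)$ holds when $\lfloor x/\delta\rfloor\equiv i \pmod 3$. The query $P_0(y)\to\neg P_2(z)$ is robust if $z=2y$. It is not even almost robust if $z=3y$. So the formula $A$ of Theorem 1 can depend on more than the order of the arrivals.

## 5 Conclusion and Related Work

Infinitesimal delays have been used to model apparently instantaneous changes by Iwasaki et al. [12] and by Gargantini, Mandrioli and Morzenti [7]. Ferrucci et al. [6] give a metric temporal logic with such steps and a decidable fragment of it. Benveniste et al. [3] use an infinitesimal step in the semantics of hybrid systems, where the dependence on the choice of the step is a central concern. In the event calculus, Vašíček et al. [19] insert a fixed duration to remove Zeno-like behaviour. We know of no earlier result that computes, for unknown real times and durations, the exact conditions under which a conclusion survives all small delays.

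For fixed rational constants, Ouaknine, Rabinovich and Worrell [16] decide the first-order monadic logic of order and $+1$ on bounded time. This treats one value of $\delta$ at a time. Hofmann, Schupp and Lakemeyer [11] obtain decidability in the situation calculus by using clocks that are compared with fixed constants. Unknown constants make reachability in timed automata undecidable in general [1], and the decidable cases in [5] restrict the number of clocks compared with parameters. Here the numbers of fluents and parameters are unrestricted, and the restrictions are those of Definition 1.

Several ideas in the proofs come from elsewhere. Our laws extend the Boolean delay equations of Ghil and Mullhaupt [8], who observed that rationally independent delays produce complex behaviour. The simulations behind Theorem 4 are routine. The finiteness statement in Lemma 5 is due to Lawrence [13]; we give an effective proof by the method of Bohr's proof of Kronecker's theorem (see [10]). The theorem of Bel'tyukov and Lipshitz [2, 14] was applied to parametric systems by Haase et al. [9]. Lipshitz [15] showed that addition and divisibility lead to undecidable existential problems in certain number rings, and our encoding of multiplication is in the same spirit.

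We have not determined the complexity of the decidable problems. Nondeterministic laws, and the weak frame laws of [18], also remain to be treated.

## A Appendix: Proofs of the theorems

### A.1 Definability of histories

*Definable* means first-order definable without parameters in $\mathcal R=(\mathbb R,\mathbb Z,+,<)$. Write $\lfloor x\rfloor$ and $\{x\}$ for the integer and fractional parts, taken coordinatewise. We use the following known fact [4, 20].

**Fact.** *Every definable subset of $\mathbb R^n$ is, effectively, a Boolean combination of rational linear inequalities in $\{x\}$, integer linear inequalities in $\lfloor x\rfloor$, and congruences on the coordinates of $\lfloor x\rfloor$. The same combination works in $(\mathcal T,\mathbb Z,+,<)$ for every time axis $\mathcal T$.*

It is obtained by splitting each variable into its two parts and eliminating quantifiers over the integers and over the fractional parts separately. It follows that $\mathcal R$ has a decidable theory and that each $(\mathcal T,\mathbb Z,+,<)$ is an elementary substructure of $\mathcal R$. In particular, every nonempty definable set has a rational point. All constructions below are effective.

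**Lemma 1.** *Let $w_n(v)$ be a letter of a finite alphabet, Presburger definable as a function of $(n,v)\in\mathbb N\times\mathbb Z^k$. The state of a deterministic finite automaton after reading $w_0(v)\cdots w_n(v)$ is Presburger definable in $(n,v)$.*

*Proof.* By quantifier elimination, $w_n(v)$ is determined by the residues of $n$ and $v$ modulo some $L$ and by the truth values of $s$ linear inequalities. For fixed $v$, each inequality changes its value at most once as $n$ grows. So $\{0,\dots,n\}$ splits into at most $s+1$ intervals on which all the inequalities are constant.

On such an interval the word is a prefix of $z^\omega$, for a word $z$ of length $L$. The word $z$ is determined by the truth values, the residues of $v$ and the residue of the left endpoint. For fixed $z$ and states $q,q'$, the set of $j$ such that the first $j$ letters of $z^\omega$ lead from $q$ to $q'$ is ultimately periodic.

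The required formula quantifies over the endpoints and takes a disjunction over the truth values, the words $z$ and the intermediate states. q.e.d.

A *local system* on $[0,\infty)$ is a list of laws $F_i(x)\leftrightarrow\varphi_i(x)$. Here $\varphi_i$ is built, with quantifiers bounded to $[0,x]$, from $y<z$, $y=z$, $y=z+1$, the atoms $F_j(y)$ for $j<i$, the atoms $F_j(y-1)$, and unary *input* predicates. Fluents are false at negative instants. As in Section 3 there is a unique solution, and its restriction to an initial interval depends only on the inputs on that interval.

**Lemma 2.** *If the inputs of a local system are definable in $(x,u)$, where $u$ is a tuple of real variables, then so is its solution.*

*Proof.* Write $x=n+f$ with $n\in\mathbb N$ and $f\in[0,1)$. By the Fact, the inputs are determined by Presburger conditions on $(n,\lfloor u\rfloor)$ and by finitely many linear inequalities in $(f,\{u\})$. Each inequality that involves $f$ compares it with a threshold, which is an affine function of $\{u\}$.

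Split the values of $u$ into finitely many definable classes, according to the order of the thresholds among themselves and relative to $0$ and $1$, and according to the inequalities that do not involve $f$. It suffices to treat one class. Let $0=f_0<\dots<f_r<1$ list $0$ and the thresholds in $[0,1)$. They divide $[0,1)$ into the *pieces*
$$\{f_0\},\ (f_0,f_1),\ \dots,\ \{f_r\},\ (f_r,1).$$
Every input is constant on $n+P$, for each $n$ and each piece $P$.

The fluents are constant on these sets too. To see this, let $\theta$ be an increasing bijection of $[0,1)$ that fixes all $f_i$. The map $n+f\mapsto n+\theta(f)$ preserves the order, $+1$ and the inputs, so it preserves the unique solution. Such maps act transitively on each $n+P$.

Let $w_n$ record the inputs, and $o_n$ the fluents, on the pieces of $[n,n+1)$. These are letters of finite alphabets, and $w_n$ is Presburger definable in $(n,\lfloor u\rfloor)$.

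Split each variable in the laws into its integer and fractional parts. Every atom becomes a Boolean combination of statements about positions in the word $(w_0,o_0)(w_1,o_1)\cdots$ and statements about $([0,1),<,f_0,\dots,f_r)$. No relation links these two structures. Hence "the laws hold on $[0,n+1)$" is a Boolean combination of sentences about each of them. The sentences about the dense order can be evaluated. What remains is a first-order sentence about the finite word $(w_0,o_0)\cdots(w_n,o_n)$.

By uniqueness of the solution, each condition $o_n=o$ is therefore a monadic second-order property of $w_0\cdots w_n$. By the Büchi–Elgot–Trakhtenbrot theorem, such properties of finite words are effectively regular. Lemma 1 makes $o_n$ Presburger definable in $(n,\lfloor u\rfloor)$. Since the piece containing $\{x\}$ is definable from $(x,u)$, so are the fluents. q.e.d.

**Lemma 3.** *From a causal theory and a query $\Phi$ one can compute a definable set $S\subseteq\mathbb R^{k+1}$ such that, on every time axis and for $0<\delta\le1$,*
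$$\mathcal M_{\delta,p}\models\Phi\iff\delta^{-1}(1,p)\in S.$$

*Proof.* First let $\mathcal T=\mathbb R$. Fix the action symbols of a world $a_1(t_1,d_1)\cdots a_s(t_s,d_s)$. Divide all instants by $\delta$. The delay becomes $1$, and the old time unit, the parameters and the $t_i,d_i$ become the variables
$$u=\delta^{-1}(1,p,t_1,d_1,\dots,t_s,d_s).$$
We show that the rescaled history is definable in $(x,u)$.

The atom $\mathit{Occ}_a(y,z)$ is the disjunction of $y=t_i\wedge z=t_i+d_i$ over the $i$ with $a_i=a$. Regard these equalities, the condition $x<N$ and the side conditions as inputs. The laws then form a local system.

Let $Y^0$ be the history in which all fluents are false. Let $Y^{j+1}$ be the solution of the local system when the side conditions are evaluated in $Y^j$. By Lemma 2 and induction, each $Y^j$ is definable.

We claim that $Y^j$ agrees with the true history before instant $j$, measured in the original units. This is clear for $j=0$. A side condition at $y<j+1$ reads fluents only at instants at most $y-1<j$. So the claim for $j$ gives the correct inputs on $[0,j+1)$, and hence the claim for $j+1$. For finite $N$ it follows that $Y^N$ is the true history, since both are false from $N$ on. For $N=\infty$ the side conditions contain no fluents, and $Y^1$ is the true history.

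Rename the bound variables of $\Phi$ apart. Each atom of $\Phi$ is evaluated in the world listed by the action operators above it, and the arguments of these operators are linear terms. Substituting the definition of the corresponding history for each fluent atom, and the disjunction above for each $\mathit{Occ}$ atom, gives a definition of $S$.

For a general axis, rescaling turns $\mathcal T$ into the time axis $\delta^{-1}\mathcal T$, which is an elementary substructure of $\mathcal R$. That our formulas satisfy the laws is a first-order statement about $u$. So it holds in this substructure, and by uniqueness the same formulas define the histories there. The translation of $\Phi$ then has the same truth value in both structures. q.e.d.

### A.2 Rays in a torus

By Lemma 3, letting $\delta$ tend to $0$ means following a ray to infinity. Put $n=k+1$.

**Lemma 4.** *For a definable $S\subseteq\mathbb R^n$ one can compute an integer $L\ge1$, a finite partition of $\mathbb R^n$ into cones $K$ given by the signs of integer linear forms, and definable $\mathbb Z^n$-periodic sets $B_K$, with the following property. For each $v\in K$ and all sufficiently large $\lambda$,*
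$$L\lambda v\notin S\iff\lambda v\in B_K .$$

*Proof.* Write $S$ as in the Fact, and let $L$ be a common multiple of the moduli. The cones are given by the signs of the forms $\ell$ in the inequalities $\ell(\lfloor x\rfloor)\ge c$. We have $\ell(\lfloor x\rfloor)=\ell(x)-\ell(\{x\})$, and the last term is bounded.

Let $x$ be a large positive multiple of $v$. If $\ell(v)\ne0$, the sign of $\ell(v)$ determines the truth value of the inequality. If $\ell(v)=0$, the inequality is equivalent to $-\ell(\{x\})\ge c$. These replacements turn $S$ into an $L\mathbb Z^n$-periodic set $S_K$. Put $B_K=\{x:Lx\notin S_K\}$. q.e.d.

We identify $\mathbb Z^n$-periodic sets with subsets of the torus $\mathbb R^n/\mathbb Z^n$. An integer linear form $\chi$ is *trivial* on a subgroup if it takes integer values there. A closed subgroup is determined by its *annihilator*, the group of forms trivial on it. We represent closed subgroups by generators of their annihilators.

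**Lemma 5.** *Let $\Gamma$ be a closed subgroup of the torus, and let $U$ be a definable subset of $\Gamma$ that is open in $\Gamma$. One can compute closed subgroups $\Gamma_1,\dots,\Gamma_s$ of $\Gamma$, with $s\ge0$, such that a closed subgroup of $\Gamma$ is disjoint from $U$ if and only if it is contained in some $\Gamma_j$.*

*Proof.* If $U$ is empty, output $\Gamma$. Otherwise, search for a rational point $z\in U$ and a rational $\varepsilon\in(0,\frac12)$ such that $U$ contains every point of $\Gamma$ within $\varepsilon$ of $z$ in each coordinate. They exist, and the condition is decidable, by the Fact. Choose $M$ with $(\cos\pi\varepsilon)^{2M}<(2M+1)^{-n}$. Consider
$$g(x)=\prod_{i=1}^n(\cos\pi x_i)^{2M}=\sum_{\chi\in\{-M,\dots,M\}^n}c_\chi\,e^{2\pi i\chi(x)} .$$
All $c_\chi$ are nonnegative, and $c_0=\big(4^{-M}\binom{2M}{M}\big)^n\ge(2M+1)^{-n}$.

Let $G\subseteq\Gamma$ be a closed subgroup. Suppose that every $\chi$ in this sum which is trivial on $G$ is also trivial on $\Gamma$. For such $\chi$ we have $\chi(z)\in\mathbb Z$. The Haar average of $g(x-z)$ over $G$ is therefore the sum of the $c_\chi$ with $\chi$ trivial on $G$, which is at least $c_0$. So some $x\in G$ satisfies $g(x-z)>(\cos\pi\varepsilon)^{2M}$. This $x$ is within $\varepsilon$ of $z$ in each coordinate, and so $x\in U$.

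Consequently, a closed subgroup of $\Gamma$ disjoint from $U$ lies in $\Gamma\cap\ker\chi$ for one of the finitely many $\chi$ in the sum that are not trivial on $\Gamma$. Apply the procedure recursively to these subgroups and their intersections with $U$, and collect the outputs.

The annihilators increase strictly along each branch of the recursion, and $\mathbb Z^n$ has no infinite ascending chain of subgroups. By König's lemma the procedure terminates. Every output is disjoint from $U$, and every closed subgroup disjoint from $U$ lies in an output. q.e.d.

A *face* is the image in the torus of a nonempty, bounded, convex rational polyhedron that is open in its affine hull. Points are included. The set $B_K\cap[0,1)^n$ is a Boolean combination of rational linear inequalities, so $B_K$ is effectively a finite union of faces.

**Lemma 6.** *For a face $U$ one can compute integer linear forms $\ell_1,\dots,\ell_r$ and finite sets $X_1,\dots,X_s$ of integer linear forms with the following properties. For $v\in\mathbb R^n$ put*
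$$E=\langle\ell_1(v),\dots,\ell_r(v)\rangle,\qquad H=\{\lambda>0:\lambda v\in U\}.$$

1. *If $E=\{0\}$, then $H$ is open. If $E=\gamma\mathbb Z$ with $\gamma>0$, then $H\subseteq\gamma^{-1}\mathbb Z$. If $E=\mathbb R$, then $H$ is empty.*
2. *$H$ is bounded if and only if either $E=\mathbb R$, or there is $j$ such that $\chi(v)\in E$ for all $\chi\in X_j$.*

*Proof.* Let $z+V$ be the affine hull of the polyhedron, with $z$ a rational point and $V$ a rational subspace. Let $\Gamma$ be the image of $\mathbb Zz+V$ in the torus. It is a finite union of cosets of the subtorus given by $V$. So $\Gamma$ is a closed subgroup, and $U$ is open in $\Gamma$.

Let $\ell_1,\dots,\ell_r$ generate the annihilator of $\Gamma$, which consists of the integer forms that vanish on $V$ and are integral at $z$. Take $\Gamma_1,\dots,\Gamma_s$ from Lemma 5, and let $X_j$ generate the annihilator of $\Gamma_j$. Put
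$$\Lambda=\{\lambda\in\mathbb R:\lambda v\in\Gamma\}=\{\lambda:\lambda\ell_i(v)\in\mathbb Z\text{ for all }i\}.$$
In the three cases of (1), $\Lambda$ is $\mathbb R$, $\gamma^{-1}\mathbb Z$ and $\{0\}$ respectively. Since $H\subseteq\Lambda$ and $U$ is open in $\Gamma$, this proves (1). In each case, a real number $y$ satisfies $\Lambda y\subseteq\mathbb Z$ if and only if $y\in E$.

For (2) we may assume $E\ne\mathbb R$. Let $G\subseteq\Gamma$ be the closure of $\Lambda v$. By Dirichlet's approximation theorem there are arbitrarily large $\mu\in\Lambda$ with $\mu v$ arbitrarily close to $0$ in the torus. Hence $\{\lambda v:\lambda\in\Lambda,\ \lambda>\lambda_0\}$ is dense in $G$ for every $\lambda_0$.

It follows that $H$ is bounded if and only if $G\cap U=\emptyset$. By Lemma 5 this means that $G\subseteq\Gamma_j$ for some $j$. Finally, a form $\chi$ is trivial on $G$ if and only if $\Lambda\chi(v)\subseteq\mathbb Z$, that is, $\chi(v)\in E$. q.e.d.

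### A.3 Elimination, verification and planning

Take $S$ from Lemma 3, and $L$, $K$, $B_K$ from Lemma 4. Put $v=(1,p)$ and $\lambda=1/(L\delta)$. If $v\in K$ and $\delta\in\mathcal T$ is small enough, then $\Phi$ fails in $\mathcal M_{\delta,p}$ exactly when $\lambda v$ lies in one of the faces of $B_K$.

**Proof of Theorem 1.** Fix a face of $B_K$ and use the notation of Lemma 6. If $H$ is unbounded, it contains arbitrarily large $\lambda$ that come from delays in $\mathcal T$. For $E=\{0\}$ this holds because $H$ is open and $\mathcal T$ is dense. For $E=\gamma\mathbb Z$, the number $\gamma$ is an integer combination of the $\ell_i(v)$, so $\gamma\in\mathcal T$, and the delays in question have the form $\gamma/(jL)$ with $j$ an integer.

So, for $v\in K$, the query is robust at $p$ if and only if $H$ is bounded for every face of $B_K$. Lemma 6(2) expresses this by resonance constraints and the condition $E=\mathbb R$. The latter is equivalent to
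$$\bigvee_i\ell_i(v)\ne0\ \wedge\ \bigwedge_i\tfrac12\ell_i(v)\in E .$$
Indeed, if $E=\gamma\mathbb Z$ with $\gamma>0$, then the integers $\ell_i(v)/\gamma$ have greatest common divisor $1$, so one of them is odd. Take the conjunction of these conditions over the faces of $B_K$, add the signs that define $K$, and take the disjunction over $K$. This is $C$.

For almost robustness, faces with $E\ne\{0\}$ do not matter. By Lemma 6(1), together they contribute only finitely many sequences of delays tending to $0$. A face with $E=\{0\}$ and unbounded $H$ contributes intervals of delays arbitrarily close to $0$. So we obtain $A$ by using, for each face, the condition
$$\bigvee_i\ell_i(v)\ne0\ \vee\ \bigvee_j\bigwedge_{\chi\in X_j}\chi(v)=0 .$$
q.e.d.

**Proof of Theorem 2.** We claim that $\Phi$ fails to be robust at some $p$ if and only if, for some $K$, the definable set
$$\{x\in K\cap B_K:x_0>0\}$$
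is nonempty. Here $x_0$ is the first coordinate. The condition is decidable and does not mention $\mathcal T$.

If $\Phi$ is not robust at $p$, a suitable point $\lambda v$ lies in this set. Conversely, if the set is nonempty, it contains a rational point $x$. Let $D$ be a common denominator of its coordinates, and define $p\in\mathbb Q^k$ by $(1,p)=v=x/x_0$. For $\lambda=x_0(1+jD)$ with $j\in\mathbb N$, the point $\lambda v$ is congruent to $x$ modulo $\mathbb Z^n$. Thus $\Phi$ fails at $p$ for arbitrarily small rational delays. This proves (1).

For (2), note that $A(p)$ is itself a query and does not depend on $\delta$. If $\Phi$ is robust at $p$, then $A(p)$ holds. If $\neg\Phi$ is robust at $p$, then $A(p)$ fails. Hence one of $\Phi$ and $\neg\Phi$ is robust at $p$ if and only if $\Phi\leftrightarrow A(p)$ is robust at $p$. Applying (1) to this query decides (2), and the last assertion follows as well. q.e.d.

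**Proof of Theorem 3.**

*The rational axis.* The constraints in $C$ are homogeneous in $v=(1,p)$, so they are invariant under multiplication of $v$ by a positive number. Hence $C$ has a rational solution if and only if its homogeneous form has an integer solution $v$ with $v_0>0$. Multiply the forms in each constraint by a common denominator. For integers,
$$y_0\in\langle y_1,\dots,y_r\rangle\iff\exists z_1\dots z_r\ \Big(y_0=\sum_i z_i\ \wedge\ \bigwedge_i y_i\mid z_i\Big).$$
Since $C$ uses only $\wedge$ and $\vee$, we obtain an existential sentence of $(\mathbb Z,0,1,+,<,\mid)$. The existential theory of this structure is decidable [2, 14].

*Larger axes.* By Matiyasevich's theorem, it is $\Sigma^0_1$-complete to determine whether a finite system of equations of the forms
$$n_i=1,\qquad n_i+n_j=n_l,\qquad n_in_j=n_l$$
has a solution in $\mathbb N$. Given such a system, use the theory (1) and the parameters $e,f,x_i,y_i$. Let $\Phi$ be the conjunction of:

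- $e>0$, $f>0$, $x_i\ge0$, $y_i\ge0$, and $s<1$ for each term $s$ that occurs below as an argument of $\mathit{Tick}$ or $\mathit{Div}$;
- $\neg(\mathit{Tick}(e)\wedge\mathit{Tick}(f))$;
- $\mathit{Div}(e,x_i)$, $\mathit{Div}(f,y_i)$ and $\mathit{Div}(e+f,\,x_i+y_i)$, for each $i$;
- $x_i=e$ for each equation $n_i=1$;
- $x_i+x_j=x_l$ for each equation $n_i+n_j=n_l$;
- $\mathit{Div}(e+y_j,\,x_i+y_l)$ for each equation $n_in_j=n_l$.

A conjunction is robust if and only if each conjunct is. By Section 4, the second item says that $e$ and $f$ are linearly independent over $\mathbb Q$. The third then says that $x_i=n_ie$ and $y_i=n_if$ with the same $n_i\in\mathbb N$. The last says that, for some $m\in\mathbb N$,
$$n_ie+n_lf=m\,(e+n_jf).$$
By independence this is equivalent to $n_l=n_in_j$. So every plan gives a solution of the system.

Conversely, let a solution be given, and let $\theta\in\mathcal T$ be positive and irrational. Take a small enough positive rational $e$, and put $f=\theta e$, $x_i=n_ie$ and $y_i=n_if$. These values lie in $\mathcal T$ and make $\Phi$ robust.

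*The upper bound on $\mathbb R$.* The truth of a resonance constraint depends only on the rational linear relations among $1,p_1,\dots,p_k$. Indeed, $\langle y_1,\dots,y_r\rangle=\mathbb R$ if the $y_i$ span a $\mathbb Q$-space of dimension at least two, and otherwise the constraint is a statement about rational ratios. For real algebraic $p$ these relations can be computed, so $C(p)$ is decidable.

Suppose that some real $p$ satisfies $C$. Write its coordinates in a basis $1,b_1,\dots,b_s$ of the $\mathbb Q$-span of $1,p_1,\dots,p_k$. Replace the $b_i$ by nearby algebraic numbers that, together with $1$, are still linearly independent. This preserves the rational relations and the finitely many signs occurring in $C$. So it suffices to search for an algebraic plan, and the problem is in $\Sigma^0_1$.

*Almost robust plans.* Satisfiability of $A$ is a problem of linear arithmetic, and a satisfiable $A$ has a rational solution. q.e.d.

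### A.4 The three extensions

**Proof of Theorem 4.** Start a Turing machine on a blank tape with its head on cell $0$. For $n,m\ge0$, let $c(n,m)$ be the content of cell $m-n$ after $n$ steps, including the state if the head is there. In row $0$, only $c(0,0)$ is not blank. For a function $h$ determined by the machine,
$$c(n+1,m)=h\big(c(n,m-2),\,c(n,m-1),\,c(n,m)\big),$$
where entries with a negative second index are blank.

Use $\mathit{Tick}$ from (1) and one fluent for each possible content. Let $\mathit{Halt}(x)$ say that $x$ carries a content with a halting state. In each case we place $c(n,m)$ at an instant $\tau(n,m)$. The laws copy the recurrence, and they read a missing left neighbour as blank.

1. Take horizon $1$. Let $t_0<\dots<t_w$ be the instants $y\in[0,\delta)$ with $\mathit{Occ}_a(y,y)$, and put $\tau(n,m)=n\delta+t_m$. Row $0$ is read off these occurrences. A later instant $x$ carries an entry if $x-\delta$ does. The other two arguments of $h$ are at the two latest instants $y<x-\delta$ that carry an entry and have no tick in $(y,x-\delta]$. All this is expressible with the formulas of Definition 1. In every world only correct entries appear, and each entry appears in some world once $\delta$ is small enough. So $\neg\Box\neg\exists x\,\mathit{Halt}(x)$ is robust if and only if the machine halts.

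2. Take horizon $1$ and put $\tau(n,m)=n\sqrt2\,\delta+m\delta$. This map is injective on $\mathbb Z^2$. Row $0$ lies on the ticks. An instant $x$ carries an entry of a later row if $x-\sqrt2\,\delta$ carries an entry, and the arguments of $h$ are at $x-\sqrt2\,\delta-j\delta$ for $j=2,1,0$.

3. For $\delta<\frac14$, put $\tau(n,m)=n+m\delta$ for those $m$ with $m\delta<\frac12$. Row $0$ lies on the ticks below $\frac12$. An instant $x\ge1$ carries an entry if $x-1$ does. Side conditions read the arguments of $h$ at $x-1-j\delta$ for $j=2,1,0$. The instants $n-\delta$ and $n-2\delta$ carry no entry, as required.

In the last two cases, too, only correct entries appear, and each entry appears for all small enough $\delta$. So $\exists x\,\mathit{Halt}(x)$ is robust if and only if the machine halts. q.e.d.
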